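# Dissipative Taming with Power Schedules: The Exact Region for Convergence and Saddle-Point Avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Apidopoulos, Lytras and Mertikopoulos introduced dissipatively tamed stochastic gradient descent and gave sufficient conditions for it to converge and to avoid strict saddles. We determine how far these conditions can be relaxed for step-sizes $\gamma_t\propto t^{-p}$ with $1/2<p\le1$, taming parameters $\lambda_t\propto t^{-q}$ with $q>0$, and taming exponent $\varepsilon\in(0,1]$. We assume a gradient-coercive $C^2$ objective, a scale function that dominates the gradient and the noise, and nondegenerate noise with more than two moments near critical points. When $p+2q\le1$, we add a Sard-type condition. For locally $\alpha$-Hölder scale functions, the two guarantees hold on every such instance if and only if
$$(1-\alpha)\,p/2\ \le\ q\ \le\ p/(2\varepsilon).$$
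Above this interval, the method can diverge on a planar quadratic. Below it, an arbitrarily small Hölder perturbation of the scale function can make the method converge, with positive probability, to a nondegenerate local maximum of a planar quartic.

## 1 Introduction

**Background.** Stochastic gradient descent (SGD) can be unstable when the gradient of the objective $f\colon\mathbb R^d\to\mathbb R$ grows faster than linearly. Taming, a device from the numerical analysis of stochastic differential equations [3, 12], counters this by damping the update far from the origin. Apidopoulos, Lytras and Mertikopoulos [1] used it to define *dissipatively tamed SGD*:
$$x_{t+1}=x_t-\gamma_t\,\frac{\hat g_t-ax_t}{[1+\lambda_t r(x_t)^{1/\varepsilon}]^{\varepsilon}}-\gamma_tax_t. \tag{DTSGD}$$
Here $\hat g_t$ is an unbiased estimate of $\nabla f(x_t)$, $a>0$ is the dissipation rate, and $r\ge0$ is a continuous *scale function*.

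For $\gamma_t\propto t^{-p}$ and $\lambda_t\propto t^{-q}$, their Theorem 2 gives almost sure convergence to the critical set when $1-p<q<(p-1/2)/\varepsilon$. It assumes gradient coercivity, $(L_0,L_1)$-smoothness and sub-Gaussian noise. Their Theorem 3 states that strict saddle manifolds are avoided when $p/2<q\le1$, if the noise is uniformly exciting and bounded near critical points.

**The role of the bias and related work.** Near a critical point, (DTSGD) is SGD with a bias of order $\lambda_t$. The classical avoidance theory [2, 6, 9] extends to biased recursions when the bias is small relative to the noise. In the general results of Raimond and Tarrès [11, Theorems 2.2.4 and 2.3.1], the bias is square-summable, which here means $q>1/2$. At repulsive equilibria, their Proposition 2.2.2 allows $q>p/2$.

Two recent results rely on random initialization instead of noise. Muşat and Boumal [7] treat deterministic time-dependent maps with a common fixed point. The mean update of (DTSGD), however, generally does not fix the saddle. Qiu, Ma, Milzarek and Zhang [10] need no common fixed point, but they require differentiable update maps and convergence of the step-weighted error series at the saddle. For the bias above, that means $p+q>1$. None of these results covers $q\le\min\{p/2,1-p\}$ in general, even for smooth $r$.

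**Our contributions.** We answer the following question:

*For which power schedules is dissipative taming guaranteed to converge and to avoid strict saddles?*

The answer depends on the local regularity of $r$, which plays no part in [1]. Under the assumptions of Section 2, and for $q>0$, it is as follows.

| Guarantee | Sufficient condition in [1] | Exact condition |
|---|---|---|
| Convergence | $1-p<q<(p-\frac12)/\varepsilon$ | $q\le p/(2\varepsilon)$ |
| Avoidance, $r$ continuous | $p/2<q\le1$ | $q\ge p/2$ |
| Avoidance, $r$ locally $\alpha$-Hölder | $p/2<q\le1$ | $q\ge(1-\alpha)p/2$ |
| Avoidance, $r$ locally Lipschitz | $p/2<q\le1$ | none |

The main construction is a trap. Below the avoidance threshold, the scale function can act as a feedback controller that stabilizes a saddle. For $p<1$, this works at every nondegenerate saddle of even index of a smooth objective, subject to a general-position condition. The scale function is tailored to the objective and the schedule. Thus the exponent $p/2$ in [1] is optimal for the class considered there, and it is unnecessary for the polynomial scale functions recommended there.

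We borrow several ideas. Comparing two trajectories separated in an unstable direction is due to Jin et al. [4]. Our small-ball estimate uses a barrier function of the kind familiar from Krylov–Safonov theory [5]. The trap uses pole placement [13], and its parity condition is analogous to the odd-number condition in delayed feedback control [8].

## 2 Problem setup and preliminaries

Throughout, $x_1$ is deterministic and
$$\gamma_t=\gamma_1t^{-p},\qquad \lambda_t=\lambda_1t^{-q},\qquad \tfrac12<p\le1,\quad q>0,\quad 0<\varepsilon\le1,$$
with $\gamma_1,\lambda_1,a>0$. The oracle returns $\hat g_t=\nabla f(x_t)+Z(x_t;\omega_t)$, where $Z$ is measurable, the seeds $\omega_t$ are i.i.d., and $\mathbb E Z(x;\omega)=0$. We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ up to $x_t$. Set
$$w_t(x)=[1+\lambda_tr(x)^{1/\varepsilon}]^{-\varepsilon},\qquad g_t(x)=w_t(x)\nabla f(x)+(1-w_t(x))\,ax.$$
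The method then reads
$$x_{t+1}=x_t-\gamma_t\big(g_t(x_t)+\xi_t\big),\qquad \xi_t=w_t(x_t)Z(x_t;\omega_t). \tag{1}$$
We write $r\in C^\alpha$ if $r$ is locally $\alpha$-Hölder. For scale functions, $\alpha=0$ means continuous and $\alpha=1$ means locally Lipschitz.

**2.1. Assumptions on the objective.**

**Assumption 1.** $f$ is $C^2$ and $\liminf_{\|x\|\to\infty}\langle\nabla f(x),x\rangle/\|x\|^2>0$.

**Assumption 2.** Either $p+2q>1$, or the set of critical values $f(\operatorname{crit}f)$ has empty interior.

**2.2. Assumptions on the oracle.**

**Assumption 3.** $r\ge0$ is continuous, and $\|\nabla f(x)\|^2+\mathbb E\|Z(x;\omega)\|^2\le C(1+r(x))^2$ for some $C$ and all $x$.

**Assumption 4.** There are $m>2$ and $c,C>0$ such that, for all $x$ in a neighborhood of $\operatorname{crit}f$ and all unit vectors $u$,
$$\mathbb E\langle Z(x;\omega),u\rangle^2\ge c,\qquad \mathbb E\|Z(x;\omega)\|^m\le C.$$

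**2.3. Discussion of the assumptions.** Assumption 2 holds for $f\in C^d$ by Sard's theorem. It also holds whenever $q\ge p/2$ or $q>1-p$.

Call an instance *standard* if it meets the stronger hypotheses used in [1] for (DTSGD):

- $f$ satisfies Assumption 1 and is $(L_0,L_1)$-smooth, that is, $\|\nabla^2f\|_F\le L_0+L_1\|\nabla f\|$.
- The noise is sub-Gaussian with parameter $\sigma(x)$ and bounded near $\operatorname{crit}f$. Moreover, $\mathbb E\langle Z(x;\omega),u\rangle_+\ge c>0$ for all $x$ and all unit $u$.
- $r$ is continuous, coercive and of at most exponential growth, with $\|\nabla f\|+\sigma\le C(1+r)$.

Standard instances satisfy Assumptions 1, 3 and 4. Our positive results use only the numbered assumptions, while our counterexamples can be taken to be standard.

## 3 Convergence analysis

Far from the origin, a tamed noise step can have length of order $\gamma_t\lambda_t^{-\varepsilon}$. Each step may therefore add about $\gamma_t^2\lambda_t^{-2\varepsilon}$ to $\|x_t\|^2$, while dissipation removes about $\gamma_t\|x_t\|^2$. This suggests that boundedness of $\gamma_t\lambda_t^{-2\varepsilon}$ decides stability, and our first theorem confirms it.

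**Theorem 1.**

(a) *Under Assumptions 1–3, if $q\le p/(2\varepsilon)$, then almost surely $x_t$ is bounded and $\operatorname{dist}(x_t,\operatorname{crit}f)\to0$.*

(b) *If $q>p/(2\varepsilon)$, there is a standard instance with $d=2$, $f(x)=a\|x\|^2/2$ and locally Lipschitz $r$ on which $\|x_t\|\to\infty$ along every sample path, whenever $\|x_1\|\ge1$.*

Part (a) needs neither $(L_0,L_1)$-smoothness nor light tails. The proof is in Appendix A.

## 4 Avoidance analysis

A *strict saddle set* is a nonempty compact set $\mathcal Q\subset\operatorname{crit}f$ such that, for some $c_->0$ and every $z\in\mathcal Q$, the Hessian $\nabla^2f(z)$ has a negative eigenvalue and has no eigenvalue in $(-c_-,0)$. Single strict saddle points qualify. Under Assumption 1, so do the strict saddle manifolds of [1].

**4.1. Avoidance at and above the threshold.**

**Theorem 2.** *Let $f$ be $C^2$, let Assumption 4 hold, and let $r\in C^\alpha$ with $\alpha\in[0,1]$. If $q\ge(1-\alpha)p/2$, then every strict saddle set $\mathcal Q$ has a neighborhood $\mathcal U$ such that, almost surely, $x_t\notin\mathcal U$ for infinitely many $t$. In particular,*
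$$\mathbb P(\operatorname{dist}(x_t,\mathcal Q)\to0)=0,\qquad \mathbb P(x_t\text{ converges to some strict saddle point})=0.$$
*The same holds for $a=0$, which includes the non-dissipative scheme of [1].*

The proof is in Appendix B. We smooth the bias at the scale $\sqrt{\gamma_t}$ of the random fluctuations. The smooth part may be much larger than these fluctuations, but its derivative is small, so it cannot stop nearby trajectories from separating. The remainder has size $\lambda_t\gamma_t^{\alpha/2}=O(\sqrt{\gamma_t})$, which the noise can overcome.

*Remark 1.* We do not use Theorem 3 of [1]. Its proof invokes the bound $\|b_t\|=O(\gamma_t)$ on the bias [1, Eq. (E.26)], which the stated hypotheses supply only for $q\ge p$. Theorem 2 gives an independent proof over the full stated range.

**4.2. Traps below the threshold.** Let $x^*$ be a critical point and $H=\nabla^2f(x^*)$. We use three conditions.

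- **(T1)** $H$ is invertible, and its number of negative eigenvalues is even and positive.
- **(T2)** No eigenvector of $H$ with a negative eigenvalue is orthogonal to $x^*$.
- **(T3)** If $p=1$, then $H\preceq-I/\gamma_1$.

Dissipation pushes along the direction $x^*$. Condition (T2) says that this push acts on every unstable mode.

**Theorem 3.** *Let $\alpha\in[0,1)$ and $q<(1-\alpha)p/2$. Suppose that $x^*$ satisfies (T1)–(T3). Suppose also that $f$ and a scale function $r_0\in C^\alpha$ are infinitely differentiable near $x^*$, with $r_0(x^*)>0$. For every $\delta>0$, there is a scale function $r$ with the following properties.*

(a) *The difference $r-r_0$ is supported in $B(x^*,\delta)$, is infinitely differentiable away from $x^*$, and has $\alpha$-Hölder norm at most $\delta$.*

(b) *If each moment of the noise is bounded on a fixed neighborhood of $x^*$, there are nonempty open sets $W_N$ such that*
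$$\inf_{x\in W_N}\mathbb P(x_t\to x^*\mid x_N=x)\longrightarrow1\qquad(N\to\infty).$$

(c) *For every $x_1$, we have $\mathbb P(x_t\to x^*)>0$ under additive nondegenerate Gaussian noise. The same holds under additive noise uniform on a centered ball whose radius is large enough, depending on $x_1$.*

The proof is in Appendix C. With scale function $r_0$, the mean dynamics have an unstable approximate trajectory that approaches $x^*$ at a distance of order $\lambda_t$. We alter $r_0$ in a cusp-shaped region of width $\lambda_t^{1+\kappa}$ around it. A transverse slope of order $1/\lambda_t$ changes the linearized dynamics by order one, and it leaves $r$ Hölder with exponent $\kappa/(1+\kappa)$. The region is wider than the fluctuations when $q(1+\kappa)<p/2$.

**Example 1.** In $\mathbb R^2$, let $x^*=(1,1)$ and $y=x-x^*$, and set
$$f(x)=\frac{\|y\|^4}{4}-\frac{y_1^2+2y_2^2}{2\gamma_1},\qquad r_0(x)=1+\|x\|^3.$$
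Then $H=-\operatorname{diag}(1,2)/\gamma_1$, so $x^*$ is a local maximum satisfying (T1)–(T3). The objective satisfies Assumption 1. It is $(L_0,L_1)$-smooth because its Hessian grows quadratically and its gradient cubically. With the scale function and uniform noise of Theorem 3, the instance is standard.

For instance, take $\varepsilon=1$, $p=0.9$, $q=0.3$ and $\alpha=0$. Every hypothesis of the convergence theorem of [1] holds, yet the iterates converge to a local maximum with positive probability.

**4.3. The exact region.**

**Corollary 1.** *Fix the parameters of Section 2 and $\alpha\in[0,1]$. The following are equivalent.*

1. *$(1-\alpha)p/2\le q\le p/(2\varepsilon)$.*
2. *On every instance satisfying Assumptions 1–4 with $r\in C^\alpha$, and from every initial point, (DTSGD) converges to $\operatorname{crit}f$ almost surely and converges to each strict saddle set with probability zero.*

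*If statement 1 fails, then statement 2 fails on a standard instance with a polynomial objective in two variables.*

*Proof.* Sufficiency follows from Theorems 1(a) and 2. Necessity follows from Theorem 1(b) and from Theorem 3 applied to Example 1. Polynomials satisfy Assumption 2. ∎

For $\varepsilon=1$, the convergence and avoidance conditions of [1] cannot hold together. Corollary 1 shows that exactly one exponent works for all continuous scale functions, namely $q=p/2$. This is the scaling $\lambda_t\propto\sqrt{\gamma_t}$ familiar from tamed Euler schemes [12].

## 5 Concluding remarks

Under our assumptions, a locally Lipschitz scale function leaves only one constraint on a power schedule: $\gamma_t\lambda_t^{-2\varepsilon}$ must be bounded. Scale functions such as $1+\|x\|^3$ are therefore safe however small $q>0$ is. A positive lower bound on $q$ is needed only for rougher scale functions.

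Our trap requires an even number of unstable directions. We do not know whether nondegenerate saddles of odd index can be trapped. This does not affect Corollary 1, which concerns guarantees over all instances.

## A Convergence and divergence

In the appendices, $C$ denotes constants that may change from line to line. We write
$$B_t(x)=g_t(x)-\nabla f(x)=(1-w_t(x))\,(ax-\nabla f(x)).$$
Since $0\le1-w_t\le\lambda_tr^{1/\varepsilon}$, we have $B_t=O(\lambda_t)$ on compact sets. In this appendix, $s_t=\gamma_t\lambda_t^{-2\varepsilon}$.

**A.1. Proof of Theorem 1(a).**

*Boundedness.* Choose $R>0$ and $\mu\in(0,a]$ such that $\langle\nabla f(x),x\rangle\ge\mu\|x\|^2$ for $\|x\|\ge R$. The same inequality holds for $g_t$, which is a convex combination of $\nabla f(x)$ and $ax$.

Let $U(x)=\frac12(\|x\|-R)_+^2$. Its gradient $(1-R/\|x\|)_+\,x$ is 1-Lipschitz, and $\langle\nabla U,g_t\rangle\ge2\mu U$. We also have $w_tr\le\min\{r,\lambda_t^{-\varepsilon}\}$ and $\|x\|^2\le2R^2+4U(x)$. Writing $U_t=U(x_t)$, Assumption 3 gives
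$$\mathbb E_tU_{t+1}\le U_t-2\mu\gamma_tU_t+C\gamma_t^2\big(1+U_t+\min\{r(x_t)^2,\lambda_t^{-2\varepsilon}\}\big).$$

Since $q\le p/(2\varepsilon)$, the sequence $s_t$ is bounded. Hence there is $U^*$ such that, for large $t$, the last term is at most $\mu\gamma_tU_t$ whenever $U_t\ge U^*$. On the compact set $\{U\le U^*\}$ the function $r$ is bounded, so there the last term is $O(\gamma_t^2)$. In both cases, $\mathbb E_tU_{t+1}\le U_t+C\gamma_t^2$.

Thus $U_t+C\sum_{j\ge t}\gamma_j^2$ is a nonnegative supermartingale from some time on. It follows that $x_t$ is bounded almost surely.

*Limit points.* Boundedness gives $B_t(x_t)\to0$. It also gives $\sum\gamma_t^2\mathbb E_t\|\xi_t\|^2<\infty$, so $\sum\gamma_t\xi_t$ converges almost surely.

We use the following consequence of [2, Proposition 4.1, Theorem 5.7 and Proposition 6.4]. For a bounded gradient recursion with vanishing bias and convergent noise series, the limit set is invariant under the gradient flow. If $f(\operatorname{crit}f)$ has empty interior, the limit set lies in $\operatorname{crit}f$.

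It remains to treat the case $p+2q>1$. Fix a ball, and let $\tilde f$ be a compactly supported $C^2$ function equal to $f$ near it. Until the iterates leave the ball,
$$\mathbb E_t\tilde f(x_{t+1})\le\tilde f(x_t)-\tfrac12\gamma_t\|\nabla f(x_t)\|^2+C(\gamma_t\lambda_t^2+\gamma_t^2).$$
The last term is summable. By supermartingale convergence, $f(x_t)$ converges almost surely on the event that the iterates never leave the ball. Letting the ball grow shows that $f(x_t)$ converges almost surely. So $f$ is constant on the invariant limit set, which forces $\nabla f=0$ there. ∎

**A.2. Proof of Theorem 1(b).** Now $s_t=s_1t^{2q\varepsilon-p}$ increases to infinity. Since $p\le1$, there is $C_0$ with $s_{t+1}\le(1+C_0\gamma_t)s_t$ for all $t$. Choose $c>0$ with
$$cs_1\le1,\qquad c(2a+2+C_0)\le1/16.$$
Then choose an integer $k\ge1$ and $M>0$ such that $M(cs_t)^{k+1/2}\ge\max\{3,\lambda_t^{-\varepsilon}\}$ for all $t$.

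Let $J$ be rotation by a right angle, and define
$$r(x)=1+M\|x\|^{2k+1},\qquad Z(x;\omega)=\zeta M\|x\|^{2k}Jx+\upsilon.$$
Here $\zeta$ is a uniform sign, and $\upsilon$ is independent and uniform on the centered disc of radius $\sqrt{cs_1}$. Then $\|Z\|\le r$, and Jensen's inequality gives $\mathbb E\langle Z,u\rangle_+\ge\mathbb E\langle\upsilon,u\rangle_+$. So the instance is standard. Also $g_t(x)=ax$.

We show by induction that $\|x_t\|^2\ge cs_t$. This holds at $t=1$; suppose it holds at $t$.

The component of $x_{t+1}$ along $x_t$ is at least $(1-(a+1)\gamma_t)\|x_t\|$, because $\|\upsilon\|\le\|x_t\|$. Its square is therefore at least $(1-2(a+1)\gamma_t)cs_t$. This bound is trivial when its right side is negative.

The choice of $M$ gives $r(x_t)\ge4$ and $\lambda_tr(x_t)^{1/\varepsilon}\ge1$. So the orthogonal component has absolute value at least
$$\gamma_tw_t(r-2)\ \ge\ \tfrac12\gamma_tw_tr\ \ge\ \tfrac14\gamma_t\lambda_t^{-\varepsilon}.$$
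Adding the squares,
$$\|x_{t+1}\|^2\ge(1-2(a+1)\gamma_t)cs_t+\gamma_ts_t/16\ge(1+C_0\gamma_t)cs_t\ge cs_{t+1}.\qquad∎$$

## B Avoidance of strict saddle sets

We prove Theorem 2. We may assume $m\le3$. We may also assume $\alpha<1$: if $\alpha=1$, then since $q>0$ the hypotheses also hold for some $\alpha<1$.

**B.1. Localization and smoothing.** Fix a compact neighborhood $\mathcal K$ of $\mathcal Q$ on which Assumption 4 holds. Multiply $f$ and $B_t$ by a smooth, compactly supported cutoff equal to 1 near $\mathcal K$. When $x_t\notin\mathcal K$, replace $\xi_t$ by a standard Gaussian vector. For any starting time and point, these changes preserve the probability of staying forever in a given subset of $\mathcal K$.

Now $\nabla^2f$ is bounded and uniformly continuous. For large $t$ we have $w_t\ge1/2$ on $\mathcal K$. Hence $\xi_t$ has conditional covariance at least a positive multiple of $I$, and bounded conditional $m$-th moment. Since $r^{1/\varepsilon}\in C^\alpha$ and $z\mapsto(1+z)^{-\varepsilon}$ is 1-Lipschitz on $[0,\infty)$,
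$$\|B_t\|_\infty\le C\lambda_t,\qquad \|B_t(x)-B_t(y)\|\le C\lambda_t\|x-y\|^\alpha.$$

Let $\tilde B_t$ be the convolution of $B_t$ with a standard mollifier of radius $A\sqrt{\gamma_t}$. The hypothesis on $q$ says that $\lambda_t\le C\gamma_t^{(1-\alpha)/2}$. So, with $C$ independent of $A$,
$$\|\tilde B_t\|_\infty\le C\lambda_t,\qquad \|D\tilde B_t\|_\infty\le CA^{\alpha-1},\qquad \|B_t-\tilde B_t\|_\infty\le CA^\alpha\sqrt{\gamma_t}. \tag{B.1}$$
Take $A$ large enough that $CA^{\alpha-1}\le1$. Then $v_t=\nabla f+\tilde B_t$ is $L$-Lipschitz with $L=1+\sup\|\nabla^2f\|$, and
$$x_{t+1}=x_t-\gamma_t\big(v_t(x_t)+e_t+\xi_t\big),\qquad \|e_t\|\le CA^\alpha\sqrt{\gamma_t},$$
where $e_t$ is $\mathcal F_t$-measurable.

Put $T=(\log10)/c_-$ and $\Lambda=e^{L(T+1)}$. Let $t^+$ be the least integer with $\sum_{t\le s<t^+}\gamma_s\ge T$. For large $t$ this sum is at most $T+1$. Since $p\le1$, we have $t^+\le Ct$, so the ratios $\gamma_s/\gamma_t$ are bounded below for $t\le s<t^+$. Let $F_t$ be the composition, in time order, of the maps $x\mapsto x-\gamma_sv_s(x)$ for $t\le s<t^+$.

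For $z\in\mathcal Q$, let $E_z=e^{-T\nabla^2f(z)}$, and let $P_z$ be the orthogonal projection onto the negative eigenspaces of $\nabla^2f(z)$. Then
$$\|E_zu\|\ge10\|P_zu\|,\qquad \|(I-P_z)E_zu\|\le\|u\|. \tag{B.2}$$

**Lemma B.1.** *One can choose $A$ and $\ell>0$ so that, for all large $t$, all $z\in\mathcal Q$ and all $x\in B(z,\ell)$,*
$$\|F_t(x)-z\|\le\Lambda\|x-z\|+C\lambda_t,\qquad \|DF_t(x)-E_z\|\le\tfrac14,\qquad \|\nabla^2f(x)-\nabla^2f(z)\|\le\tfrac{c_-}8.$$

*Proof.* We have $\|v_s(z)\|\le C\lambda_t$ for $s\ge t$. By Grönwall's inequality, the orbit defining $F_t(x)$ stays within $\Lambda\|x-z\|+C\lambda_t$ of $z$.

Hence $DF_t(x)$ is a product of matrices $I-\gamma_s(\nabla^2f(z)+R_s)$ with
$$\|R_s\|\le\varpi(\Lambda\ell+C\lambda_t)+CA^{\alpha-1},$$
where $\varpi$ is the modulus of continuity of $\nabla^2f$. By telescoping, this product differs from $\prod_s(I-\gamma_s\nabla^2f(z))$ by at most $\Lambda(T+1)\max_s\|R_s\|$. The latter product tends to $E_z$, uniformly in $z$. Take $\ell$ small and $A$ large. ∎

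From now on, $A$ and $\ell$ are fixed.

**B.2. Probabilistic estimates.**

**Lemma B.2.** *The following hold conditionally on $x_t=x$, uniformly in $x$.*

(a) *There is $C_0>0$ such that $\mathbb E\|x_{t^+}-F_t(x)\|\le C_0\sqrt{\gamma_t}$ for all large $t$.*

(b) *For each $K>0$ there is $\pi>0$ such that, for all large $t$ and all $\|u\|\le K$,*
$$\mathbb P\big(\|x_{t^+}-F_t(x)-\sqrt{\gamma_t}\,u\|<\sqrt{\gamma_t}\big)\ge\pi.$$

*Proof.* (a) Grönwall's inequality gives
$$\|x_{t^+}-F_t(x)\|\le\Lambda\max_{s\le t^+}\Big\|\sum_{t\le j<s}\gamma_j(e_j+\xi_j)\Big\|.$$
Now use the bound on $e_j$, Doob's inequality, and $\sum_{t\le j<t^+}\gamma_j^2\le(T+1)\gamma_t$.

(b) Let $y_t=x$ and $y_{s+1}=y_s-\gamma_sv_s(y_s)$. Put $\tau_s=\sum_{t\le j<s}\gamma_j$ and
$$Y_s=\frac{x_s-y_s}{\sqrt{\gamma_t}}-\frac{\tau_s}{\tau_{t^+}}\,u.$$
Then $Y_t=0$ and
$$Y_{s+1}-Y_s=\gamma_sD_s-\gamma_s\xi_s/\sqrt{\gamma_t},$$
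where $D_s$ is $\mathcal F_s$-measurable. On $\{\|Y_s\|<1\}$ we have $\|x_s-y_s\|\le(1+K)\sqrt{\gamma_t}$, so $\|D_s\|\le C$. On this event, the increment has conditional covariance between $c\gamma_sI$ and $C\gamma_sI$ for some $c>0$. Its conditional $m$-th moment is at most $C\gamma_s^{m/2}$.

Let $\phi(y)=(1-\|y\|^2)_+^4$. This function is $C^3$ with compact support, so its second-order Taylor remainder at an increment $\Delta$ is at most $C\|\Delta\|^m$. Where $h=1-\|y\|^2>0$,
$$\nabla\phi=-8h^3y,\qquad \nabla^2\phi=48h^2yy^\top-8h^3I.$$
Hence, on $\{\|Y_s\|<1\}$ and with $h=1-\|Y_s\|^2$,
$$\mathbb E_s\phi(Y_{s+1})-\phi(Y_s)\ge\gamma_s\big[24c\,h^2(1-h)-Ch^3\big]-C\gamma_s^{m/2}.$$
By the arithmetic–geometric mean inequality, the bracket is at least $-C_1h^4$ for a constant $C_1$. Therefore
$$\mathbb E_s\phi(Y_{s+1})\ge(1-C_1\gamma_s)\phi(Y_s)-C\gamma_s^{m/2}.$$
This also holds on $\{\|Y_s\|\ge1\}$, where $\phi(Y_s)=0$. Iterating gives, for large $t$,
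$$\mathbb P(\|Y_{t^+}\|<1)\ge\mathbb E\phi(Y_{t^+})\ge e^{-2C_1(T+1)}-C\gamma_t^{m/2-1}.$$
The last term tends to zero because $m>2$. ∎

**B.3. Separation of nearby chains.** Set $\kappa=2C_0$ and $K=8\kappa+3$. Given $t_0$, put $t_{n+1}=t_n^+$ and $\sigma=\sqrt{\gamma_{t_0}}$. Call a sequence $(z_n)_{n\ge1}$ a *chain* if
$$\|z_{n+1}-F_{t_n}(z_n)\|\le\kappa2^n\sigma\qquad\text{for all }n\ge1.$$
Call it *confined* if also $\operatorname{dist}(z_n,\mathcal Q)<\delta$ for all $n$.

**Lemma B.3.** *For small enough $\delta$ and all large $t_0$, the following holds. If $\operatorname{dist}(x,\mathcal Q)<\delta$, there is $u$ with $\|u\|=K$ such that no confined chain starts in $B(F_{t_0}(x)+\sigma u,\sigma)$.*

*Proof.* Put $\Gamma=16L/c_-$. Choose $\delta$ with $(\Lambda+1)(1+\Gamma)\delta\le\ell/2$. Take $t_0$ large enough that $C\lambda_{t_0}+(K+1)\sigma<\ell/2$, with $C$ from Lemma B.1.

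Let $\zeta_1\in\mathcal Q$ be a nearest point to $x$, and choose $u$ of norm $K$ in the range of $P_{\zeta_1}$. Suppose that confined chains $(z_n)$ and $(z_n')$ start in the balls associated with $u$ and $-u$, respectively. Write $\Delta_n=z_n-z_n'$ and $d_n=\|\Delta_n\|$. We prove the following by induction.

> $(\mathrm I_n)$ We have $d_n\ge8\kappa2^n\sigma$, and there is $\zeta_n\in\mathcal Q$ with $z_n,z_n'\in B(\zeta_n,\ell)$ and $\|P_{\zeta_n}\Delta_n\|\ge d_n/4$.

For $n=1$, Lemma B.1 places both points in $B(\zeta_1,\ell)$. Also $\|\Delta_1-2\sigma u\|\le2\sigma$, so
$$2(K-1)\sigma\le\|P_{\zeta_1}\Delta_1\|\le d_1\le2(K+1)\sigma.$$
This gives $(\mathrm I_1)$.

Assume $(\mathrm I_n)$. For any $\zeta\in\mathcal Q$ with $z_n,z_n'\in B(\zeta,\ell)$, Lemma B.1 gives
$$\|\Delta_{n+1}-E_\zeta\Delta_n\|\le d_n/4+2\kappa2^n\sigma\le d_n/2. \tag{B.3}$$
Taking $\zeta=\zeta_n$ and using (B.2),
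$$d_{n+1}\ge10d_n/4-d_n/2=2d_n. \tag{B.4}$$
Both points lie within $\delta$ of $\mathcal Q$, where the gradient vanishes. The Hessian bound in Lemma B.1 then gives
$$2L\delta\ge\|\nabla f(z_n)-\nabla f(z_n')\|\ge c_-\|P_{\zeta_n}\Delta_n\|-c_-d_n/8\ge c_-d_n/8,$$
and so
$$d_n\le\Gamma\delta. \tag{B.5}$$

Let $\zeta_{n+1}\in\mathcal Q$ be a nearest point to $z_n$. Then $z_n$ and $z_n'$ lie within $(1+\Gamma)\delta$ of it. By Lemma B.1, $z_{n+1}$ and $z_{n+1}'$ lie within $\Lambda(1+\Gamma)\delta+C\lambda_{t_0}+d_n/8<\ell$ of it. Applying (B.3) with $\zeta=\zeta_{n+1}$, and then (B.2) and (B.4), gives
$$\|(I-P_{\zeta_{n+1}})\Delta_{n+1}\|\le3d_n/2\le3d_{n+1}/4.$$
Together with (B.4), this proves $(\mathrm I_{n+1})$.

So (B.4) and (B.5) hold for every $n$, which is impossible since $d_1>0$. Hence one of $u$ and $-u$ has the required property. ∎

**B.4. Proof of Theorem 2.** Let $\mathcal U$ be the open $\delta$-neighborhood of $\mathcal Q$, with $\delta$ also small enough that $\mathcal U\subset\mathcal K$. Start from $x_{t_0}=x\in\mathcal U$, with $t_0$ large.

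By Lemma B.2(b), $x_{t_1}$ lands in the ball of Lemma B.3 with probability at least $\pi$. Given $\mathcal F_{t_1}$, Lemma B.2(a) and Markov's inequality show that $(x_{t_n})_{n\ge1}$ fails to be a chain with probability at most
$$\sum_{n\ge1}\frac{C_0}{\kappa2^n}=\frac12.$$
A chain starting in that ball cannot be confined. Therefore
$$\mathbb P(x_t\in\mathcal U\text{ for all }t\ge t_0\mid x_{t_0}=x)\le1-\pi/2.$$
The bound is trivial for $x\notin\mathcal U$. By B.1, it also holds for the original process.

Let $\mathcal A_N=\{x_t\in\mathcal U\text{ for all }t\ge N\}$. By the Markov property, $\mathbb P(\mathcal A_N\mid\mathcal F_t)\le1-\pi/2$ for all large $t$. Lévy's zero–one law gives $\mathbb P(\mathcal A_N)=0$ for every $N$.

Finally, apply this to each single strict saddle point. Countably many of the resulting open neighborhoods cover all strict saddle points, which gives the remaining assertion. Nothing in this appendix used $a>0$. ∎

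## C Construction of the trap

We prove Theorem 3. Write $\rho=r^{1/\varepsilon}$ and $\rho_0=r_0^{1/\varepsilon}$, and define
$$G(x,z)=(1+z)^{-\varepsilon}(\nabla f(x)-ax)+ax.$$
Then $g_t(x)=G(x,\lambda_t\rho(x))$, and
$$G(x^*,0)=0,\qquad \partial_xG(x^*,0)=H,\qquad \partial_zG(x^*,0)=b:=\varepsilon ax^*.$$
Put $\nu=0$ if $p<1$ and $\nu=q/\gamma_1$ if $p=1$. Define
$$v=-\rho_0(x^*)(H-\nu I)^{-1}b.$$
The inverse exists by (T1) and (T3), and $v\ne0$ by (T2).

**C.1. A reference trajectory.**

**Lemma C.1.** *There is a continuously differentiable curve $c(\lambda)$, defined near $0$ and smooth for $\lambda>0$, with $c(0)=x^*$ and $c'(0)=v$, such that $y_t=c(\lambda_t)$ satisfies*
$$y_{t+1}=y_t-\gamma_tG\big(y_t,\lambda_t\rho_0(y_t)\big)+O(\gamma_t^2). \tag{C.1}$$

*Proof.* Treat $t$ as a real variable. First let $p<1$, put $\tau_t=t^{p-1}$, and consider
$$y(t)=x^*+\sum_{i\ge1,\ j\ge0,\ i+j\le J}c_{ij}\lambda_t^i\tau_t^j.$$
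We have
$$\gamma_t^{-1}\frac{d}{dt}(\lambda_t^i\tau_t^j)=-\gamma_1^{-1}\big(iq+j(1-p)\big)\lambda_t^i\tau_t^{j+1}.$$
So the residual $\mathcal R=\gamma_t^{-1}\dot y+G(y,\lambda_t\rho_0(y))$ is a smooth function of the two variables $(\lambda,\tau)$ near $(0,0)$, and it vanishes at $\lambda=0$.

For $i\ge1$ and $i+j\le J$, its Taylor coefficient of $\lambda^i\tau^j$ equals $Hc_{ij}$ plus terms determined by the coefficients of lower total degree. Since $H$ is invertible, we can make these Taylor coefficients vanish one after another. The first equation gives $c_{10}=v$. For large enough $J$, we obtain $\mathcal R=O((\lambda_t+\tau_t)^{J+1})=O(\gamma_t)$.

If $p=1$, use $y(t)=x^*+\sum_{i=1}^Jc_i\lambda_t^i$. Now $\gamma_t^{-1}\frac d{dt}\lambda_t^i=-i\nu\lambda_t^i$. The same recursion applies with the matrices $H-i\nu I$, which are invertible by (T3). It gives $c_1=v$ and $\mathcal R=O(\gamma_t)$.

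In both cases $\ddot y=O(t^{-2})=O(\gamma_t^2)$, which yields (C.1). As a function of $\lambda=\lambda_t$, the point $y$ equals $x^*+\lambda v$ plus finitely many real powers of $\lambda$ with exponents greater than 1. Call this function $c(\lambda)$, and set $c(\lambda)=x^*+\lambda v$ for $\lambda\le0$. ∎

**C.2. A stabilizing gain.** We will leave $\rho$ unchanged along the curve, so the gradient of the perturbation must be orthogonal to the curve. This is where parity enters.

**Lemma C.2.** *There is $k\in\mathbb R^d$ with $\langle k,v\rangle=0$ such that all eigenvalues of $M=H+bk^\top$ are real and positive. If $p=1$, they are at least $1/\gamma_1$.*

*Proof.* Let $S=\operatorname{span}\{b,Hb,H^2b,\dots\}$ and $d_S=\dim S$. The space $S^\perp$ is $H$-invariant and orthogonal to $x^*$. By (T1) and (T2), $H$ is positive definite on $S^\perp$. So $S$ contains all the negative eigenspaces.

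Let $D$ be the determinant of $H-\nu I$ on $S$. If $p<1$, then $D>0$ because the number of negative eigenvalues is even. If $p=1$, then $S=\mathbb R^d$, $d$ is even, and $D\ge\gamma_1^{-d}$ by (T3).

The pole placement theorem [13] states that, if $b$ is a cyclic vector of a real matrix $H$, then every monic real polynomial of the right degree is the characteristic polynomial of $H+bk^\top$ for some $k$. Apply it on $S$ to find $k\in S$ such that all eigenvalues of $M|_S$ equal $\nu+D^{1/d_S}$. The formula for the determinant of a rank-one update gives
$$D=\det\big((M-\nu I)|_S\big)=D\,\big(1+\langle k,(H-\nu I)^{-1}b\rangle\big).$$
Hence $\langle k,v\rangle=0$. On $S^\perp$ we have $M=H$, which is positive definite there. ∎

**C.3. The scale function.** Choose $\beta$ with $\alpha<\beta<1-2q/p$, and put $\kappa=\beta/(1-\beta)$. Then $q(1+\kappa)<p/2$.

Near $x^*$, define $\theta(x)$ and $n(x)$ by
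$$\langle x-c(\theta(x)),v\rangle=0,\qquad n(x)=x-c(\theta(x)).$$
This is possible because $\lambda\mapsto\langle c(\lambda),v\rangle$ has derivative $\|v\|^2>0$ at $0$. Both maps are continuously differentiable, and they are smooth where $\theta>0$. On the curve, $\theta(c(\lambda))=\lambda$ and $n(c(\lambda))=0$.

Fix a smooth, compactly supported $\Psi\colon\mathbb R^d\to\mathbb R$ with $\Psi(u)=\langle k,u\rangle$ for $\|u\|\le1$. Fix a smooth $\chi$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For small $\delta_0>0$, set
$$h(\theta,n)=\begin{cases}\chi(\theta/\delta_0)\,\theta^\kappa\,\Psi(n/\theta^{1+\kappa}),&\theta>0,\\ 0,&\theta\le0,\end{cases}\qquad\quad \rho(x)=\rho_0(x)+h(\theta(x),n(x)).$$
The perturbation is supported within $O(\delta_0)$ of $x^*$, and we extend it by zero. It vanishes near every point $x\ne x^*$ with $\theta(x)\le0$, so it is smooth away from $x^*$.

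For $0<\theta\le1$, uniformly in $\delta_0$,
$$|h|\le C\min\{\theta,\delta_0\}^\kappa,\qquad \|\nabla h\|\le C/\theta.$$
Take two arguments of $h$ at distance $\Delta$, and let $\theta\in(0,1]$ be the larger of their first coordinates.

- If $\Delta\ge\theta^{1+\kappa}/2$, the values of $h$ differ by at most $C\theta^\kappa\le C\Delta^\beta$.
- Otherwise, the first coordinate is at least $\theta/2$ on the segment joining them. The values then differ by at most $C\Delta/\theta\le C\Delta^\beta$.

Thus $\rho-\rho_0$ has bounded $\beta$-Hölder norm and supremum norm $O(\delta_0^\kappa)$. Since $\rho_0$ is smooth and positive near $x^*$, the same holds for $r-r_0$, where $r=\rho^\varepsilon$. By interpolation, its $\alpha$-Hölder norm tends to zero with $\delta_0$. Fixing a small $\delta_0$ proves part (a).

**C.4. Tracking the trajectory.** Fix $\varsigma$ with $q(1+\kappa)<\varsigma<p/2$. Consider $x=y_t+e$ with $\|e\|\le Ct^{-\varsigma}$, so that $\|e\|=o(\lambda_t^{1+\kappa})$. Uniformly over such $e$, as $t\to\infty$,
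$$\theta(x)=\lambda_t+O(\|e\|),\qquad n(x)=e-(\theta(x)-\lambda_t)(v+o(1)).$$
For large $t$, therefore, $\chi(\theta/\delta_0)=1$ and $\|n\|\le\theta^{1+\kappa}$. Since $\langle k,v\rangle=0$,
$$\lambda_t\,h(\theta(x),n(x))=\frac{\lambda_t}{\theta(x)}\langle k,n(x)\rangle=\langle k,e\rangle+o(\|e\|).$$
Also $\rho(y_t)=\rho_0(y_t)$ and $\lambda_t(\rho_0(x)-\rho_0(y_t))=o(\|e\|)$. Expanding $G$ gives
$$g_t(y_t+e)-g_t(y_t)=Me+o(\|e\|).$$
By (1) and (C.1), while the error $e_t=x_t-y_t$ stays in this range, it satisfies
$$e_{t+1}=(I-\gamma_tM)e_t+o(\gamma_t\|e_t\|)+O(\gamma_t^2)-\gamma_t\xi_t. \tag{C.2}$$
The two remainder terms are $\mathcal F_t$-measurable and have deterministic bounds.

Choose $\mu_0>0$ below the least eigenvalue of $M$, with $\mu_0>\varsigma/\gamma_1$ if $p=1$. Lemma C.2 allows this, because $\varsigma<1/2$. Rescaling a Jordan basis gives an inner product, with norm $|\cdot|$, such that $(e,Me)\ge\mu_0|e|^2$ for all $e$.

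Set $Y_t=t^\varsigma e_t$ and $\eta_t=t^\varsigma\sqrt{\gamma_t}$. Then $\eta_t$ decays like a negative power of $t$. We have $(1+1/t)^\varsigma\le1+\varsigma/t$, where $\varsigma/t$ is $o(\gamma_t)$ for $p<1$ and equals $(\varsigma/\gamma_1)\gamma_t$ for $p=1$. By (C.2), there is $\mu>0$ such that, for large $t$ and on $\{|Y_t|\le1\}$,
$$Y_{t+1}=\bar Y_t+X_t,\qquad |\bar Y_t|\le(1-\mu\gamma_t)|Y_t|+C\gamma_t\eta_t.$$
Here $\bar Y_t$ is $\mathcal F_t$-measurable, $\mathbb E_tX_t=0$, and $\mathbb E_t|X_t|^{2j}\le C_j\gamma_t^j\eta_t^{2j}$ for every integer $j\ge1$.

Convexity gives
$$|\bar Y_t|^{2j}\le(1-\mu\gamma_t)|Y_t|^{2j}+C_j\gamma_t\eta_t^{2j}.$$
Taylor's formula and Young's inequality then give
$$\begin{aligned}\mathbb E_t|Y_{t+1}|^{2j}&\le|\bar Y_t|^{2j}+C_j\big(\gamma_t\eta_t^2|\bar Y_t|^{2j-2}+\gamma_t^j\eta_t^{2j}\big)\\ &\le(1+\mu\gamma_t)|\bar Y_t|^{2j}+C_j\gamma_t\eta_t^{2j}\\ &\le|Y_t|^{2j}+C_j\gamma_t\eta_t^{2j}.\end{aligned}$$
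The series $\sum_t\gamma_t\eta_t^{2j}$ converges for all large $j$.

For large $N$, let $W_N=\{x:N^\varsigma|x-y_N|<1/2\}$. Stop the process when $|Y_t|$ first exceeds 1. For $x\in W_N$, optional stopping gives
$$\mathbb P\Big(\sup_{t\ge N}|Y_t|>1\ \Big|\ x_N=x\Big)\le4^{-j}+C_j\sum_{t\ge N}\gamma_t\eta_t^{2j}.$$
Outside this event, $e_t\to0$ and hence $x_t\to x^*$. Letting $N\to\infty$ and then $j\to\infty$ proves part (b).

**C.5. Reaching the trap.** By part (b), it suffices to show that $\mathbb P(x_N\in W_N)>0$ for all large $N$. Under Gaussian noise this is immediate, because $x_N$ has a positive density given $x_{N-1}$.

For bounded noise, consider the noise values
$$Z_1=\frac{(x_1-y_N)/\gamma_1-g_1(x_1)}{w_1(x_1)},\qquad Z_t=-\frac{g_t(y_N)}{w_t(y_N)}\quad(2\le t<N).$$
They move the iterate to $y_N$ and hold it there until time $N$. Since $y_N\to x^*$ and $\lambda_t\le\lambda_1$, their norms are bounded by a constant $R_0$ that depends neither on $t$ nor on large $N$.

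If the noise is uniform on a centered ball of radius greater than $R_0$, every neighborhood of this finite noise sequence has positive probability. Since $x_N$ depends continuously on the noise values and $W_N$ is an open neighborhood of $y_N$, we get $\mathbb P(x_N\in W_N)>0$. This proves part (c). ∎
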